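\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}

\title{Provable Compressed Sensing of Typical Signals\\ with Near-Isometric Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polynomial-time guarantees for compressed sensing with a generative prior usually rest on random weights, on a projection oracle, or on a smoothness condition that removes spurious stationary points. We determine what near-isometry of the generator gives on its own when the latent vector is random. Suppose that the generator preserves squared distances up to a factor $1\pm\eps$ and that the latent distribution on $\R^d$ satisfies a Poincar\'e inequality. Then, for every $\eta\ge e^{-c/\sqrt\eps}$, a derivative-free iteration recovers typical signals to relative error $\eta$ in polynomial time from $O(d\log(1/\eta))$ Gaussian measurements. The condition does not involve the dimension, and ReLU generators are allowed. The exponent is optimal up to a constant: for $\eta\le e^{-C/\sqrt\eps}$, some such priors require $2^{\Omega(1/\sqrt\eta)}$ evaluations of the generator. We also show that, at every fixed $\eps>0$, neither recovery of all signals nor posterior sampling is possible with polynomially many evaluations.
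\end{abstract}

\section{Introduction}

In compressed sensing, a signal $x^*\in\R^n$ must be estimated from $m\ll n$ noisy linear measurements $y\approx Ax^*$. A generative prior makes this possible by modeling the signal as $x^*=G(z^*)$, where $G$ is a trained network and $z^*\in\R^d$ is a latent vector. Roughly $d$ measurements then determine the signal \cite{bora}. Computing it is harder, because the loss $\|y-AG(z)\|^2$ is not convex.

Nguyen, Jagatap and Hegde \cite{njh} proposed to obtain polynomial-time recovery from deterministic geometric properties of $G$. Their central assumption, shared with \cite{latorre}, is that $G$ is a \emph{near-isometry}, a nonlinear analogue of the restricted isometry property. Their algorithm samples a Gibbs measure by Langevin dynamics. The guarantee has two further ingredients. It assumes \emph{strong smoothness}, which says that the Jacobian of $G$ at each point is aligned with every secant from that point. Its running time is also polynomial in the inverse Cheeger constant of the Gibbs measure, and the bound they give for that quantity is exponential in $d$.

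This leaves a basic question: what does near-isometry give by itself? The obstacle is a logarithmic spiral. A curve can preserve squared distances up to $1\pm\eps$ while its tangent turns by a right angle over $O(1/\sqrt\eps)$ dyadic scales. In high dimension such a spiral can be hidden along one secret direction, and a signal placed in that direction cannot be found efficiently.

A generative model, however, comes with a distribution for $z^*$. We show that this changes the answer. If the error of the current estimate is a \emph{centered Lipschitz function of the random latent vector}, then $G$ acts on that error almost as one fixed matrix does, even when the error is very small. A simple iteration keeps its error in this form and therefore contracts it. We prove the following.
\begin{enumerate}
\item Under near-isometry alone, typical signals can be recovered to relative error $e^{-c/\sqrt\eps}$ in polynomial time, with optimal dependence on the noise (Theorem~\ref{thm:main}). To our knowledge this is the first such guarantee at a dimension-free distortion that needs no smoothness, random weights or projection oracle.
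\item The accuracy $e^{-\Theta(1/\sqrt\eps)}$ cannot be improved for the class of priors that we treat (Theorem~\ref{thm:lower}(a)).
\item The guarantee cannot be extended to all signals, and it cannot be obtained by sampling the posterior in total variation. Both tasks need superpolynomially many evaluations of $G$ (Theorem~\ref{thm:lower}(b),(c)).
\end{enumerate}

\section{Prior work}

For networks with random weights, gradient methods converge globally \cite{hv,hhhv,drz,cocola}, and Langevin dynamics approaches the posterior in Wasserstein distance \cite{daras}. For general weights, projected gradient descent converges if one can project onto the range of $G$ \cite{shah}. The closest results are \cite{latorre,njh}. They treat every signal and allow any finite distortion on a bounded domain, but they require strong smoothness. We need the distortion to be a small constant, and we treat typical signals. Without assumptions, inverting a ReLU network is NP-hard \cite{lei}; see also \cite{keles}.

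Posterior sampling is a nearly optimal estimator for a known signal distribution \cite{jalal}. Annealed Langevin dynamics can sample under weak Poincar\'e inequalities \cite{hmrw} or log-concavity \cite{xun}. Gupta et al.\ \cite{gupta} showed that posterior sampling is intractable for some priors built from one-way functions. Theorem~\ref{thm:lower}(c) borrows their idea of making a posterior sample invert a function. The new point is to do this inside a near-isometry, where estimation can be easy.

The spiraling of near-isometries goes back to John \cite{john}. Kalton \cite{kalton} proved that a near-isometry from the unit ball of $\R^d$ into $\R^d$ is uniformly within $O(\eps(1+\log d))$ of an isometry, and an example of Matou\v{s}kov\'a \cite{mat} shows that the logarithm is needed. Spirals that use an extra dimension appear in \cite{mmmr}. Our doubling argument for almost additive maps follows Enflo, Lindenstrauss and Pisier \cite{elp}. We combine it with a central limit theorem of Courtade, Fathi and Pananjady \cite{cfp}, which lets the doubling stop after a number of steps that does not depend on $d$.

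\section{Recovery via a centered iteration}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\Lt{X}=(\E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Preliminaries}

We observe
\[
y=AG(z^*)+\sigma g,\qquad z^*\sim\mu,\quad g\sim\cN(0,I_m),
\]
where $A\in\R^{m\times n}$ has independent $\cN(0,1/m)$ entries, and $A,z^*,g$ are independent. We can evaluate $G:\R^d\to\R^n$ and draw samples from $\mu$.

\begin{definition}[Poincar\'e constant]
For a random vector $X$, let $C_P(X)$ be the least constant such that $\operatorname{Var}f(X)\le C_P(X)\,\E\|\nabla f(X)\|^2$ for all $C^1$ functions $f$ with bounded gradient.
\end{definition}

We use three standard facts. The covariance of $X$ is at most $C_P(X)I$. If $X,X'$ are independent, then $C_P(X,X')\le\max\{C_P(X),C_P(X')\}$. If $F$ is $L$-Lipschitz, then $C_P(F(X))\le L^2C_P(X)$, as one sees by mollifying $F$. Our assumptions are the following.
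\begin{enumerate}
\item[\bf(A.1)] {\bf Near-isometry.} For some $0<\eps\le1/100$ and all $z,z'\in\R^d$,
\[
(1-\eps)\|z-z'\|^2\le\|G(z)-G(z')\|^2\le(1+\eps)\|z-z'\|^2 .
\]
\item[\bf(A.2)] {\bf Isoperimetric prior.} $\E z^*=0$ and $C_P(z^*)\le1$.
\end{enumerate}
Assumption (A.1) does not require differentiability. It allows a Jacobian to be orthogonal to a secant (Appendix~\ref{app:lower}). Assumption (A.2) holds for $\cN(0,I_d)$. After centering and scaling, it also holds for uniform distributions on balls and spheres, and for every Lipschitz image of a Gaussian. The last case models style-based generators, in which a mapping network feeds a synthesis network that is regularized towards an isometry \cite{karras}. Under (A.2) we have $\Lt{z^*}\le\sqrt d$, and we measure errors relative to $\sqrt d$.

The algorithm replaces all Jacobians of $G$ by their Gaussian average
\[
J=\E\big[G(\xi)\xi^\top\big]=\E[\nabla G(\xi)],\qquad \xi\sim\cN(0,I_d),
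\]
which satisfies $\|J\|\le\sqrt{1+\eps}$. It processes the real measurements alongside a batch of simulated ones and subtracts the batch mean after every step. Without the subtraction, this is the classical chord method.

\begin{algorithm}[t]
\caption{Centered chord iteration}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $y$, $A$, $\sigma$, and an accuracy $\eta\in(0,1/2]$.
\STATE Set $T=\lceil\log_2(1/\eta)\rceil+3$, $N=2^{11T}$ and $N_0=\lceil(200d/\eta)^2\rceil$.
\STATE Draw $\xi_1,\dots,\xi_{N_0}\sim\cN(0,I_d)$ and set $\widehat J=N_0^{-1}\sum_j(G(\xi_j)-G(0))\xi_j^\top$.
\STATE Set $y^0=y$. Simulate independent measurement vectors $y^1,\dots,y^N$ with the same $A$.
\STATE Set $z_0^i=0$ for $0\le i\le N$.
\FOR{$k=0,\dots,T-1$}
\STATE $p^i=z_k^i+\widehat J^\top A^\top\big(y^i-AG(z_k^i)\big)$ for $0\le i\le N$
\STATE $z_{k+1}^i=p^i-N^{-1}\sum_{j=1}^Np^j$ for $0\le i\le N$
\ENDFOR
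\STATE \textbf{Output:} $\widehat z=z_T^0$.
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

Our key structural result says that a near-isometry is nearly linear along every centered random displacement with a moderate Poincar\'e constant. The matrix $J$ does not depend on the displacement.

\begin{proposition}[Linearization]\label{prop:lin}
Let $G$ satisfy (A.1) and let $\ell\ge1$ be an integer. Let $a,u$ be arbitrarily dependent random vectors in $\R^d$ with $\Lt a\le\sqrt d$, $\E u=0$ and $C_P(u)\le4^\ell$. Then
\[
\Lt{G(a+u)-G(a)-Ju}\le43\,\ell\sqrt\eps\,\Lt u+14\cdot2^{-\ell}\sqrt d .
\]
\end{proposition}

The relative error grows only linearly in $\ell$, while the absolute error decays exponentially. We can therefore take $\ell$ as large as $c/\sqrt\eps$. Next, compression changes the iteration only by a small Lipschitz term and a small bounded term.

\begin{lemma}[Measurement complexity]\label{lem:rip}
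Let $G$ satisfy (A.1) with $G(0)=0$. Fix $\widehat J$ with $\|\widehat J-J\|\le1/100$, and fix $0<\delta\le R$. If $m\ge Cd\log(3R/\delta)$, then with probability at least $1-Ce^{-cm}$ we have $\|A\widehat J\|\le2$, and there is a $\frac1{40}$-Lipschitz map $Q:\R^d\to\R^d$ such that
\[
\|\widehat J^\top A^\top AG(z)-J^\top G(z)-Q(z)\|\le\delta\qquad\text{whenever }\|z\|\le R .
\]
\end{lemma}

These two statements lead to our main theorem.

\begin{theorem}[Recovery of typical signals]\label{thm:main}
Assume (A.1) and (A.2). Suppose that
\[
e^{-c/\sqrt\eps}\le\eta\le1/2\qquad\text{and}\qquad m\ge Cd\log(1/\eta).
\]
Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\min\big\{\|\widehat z-z^*\|^2,\,d\big\}\le C(\eta^2+\sigma^2)\,d .
\end{equation}
The algorithm uses $O(d^2\eta^{-2}+\eta^{-12})$ evaluations of $G$, $O(\eta^{-11})$ samples from $\mu$, and $\operatorname{poly}(n,m,1/\eta)$ arithmetic operations.
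\end{theorem}

Several comments are in order. First, (A.1) gives $\|G(\widehat z)-x^*\|\le1.01\|\widehat z-z^*\|$, so the signal is recovered as well. For $\sigma\le1$, an error of order $\sigma^2d$ is unavoidable even when $G$ is linear and $\mu$ is Gaussian. Thus the algorithm attains the optimal rate at every noise level $e^{-c/\sqrt\eps}\le\sigma\le1/2$.

Second, treating the nonlinear part of $G$ as noise gives relative error $O(\sqrt\eps)$ for a Gaussian prior; see \eqref{eq:herm}. The error in Theorem~\ref{thm:main} is smaller than every power of $\eps$.

Third, the only isoperimetric constant involved belongs to the prior, which is chosen by the designer of the model. The matrix $\widehat J$ and the batch means do not depend on $y$ and can be computed in advance. Decoding a new signal then takes $O(\log(1/\eta))$ forward passes through $G$.

The next theorem shows that the main features of this guarantee are necessary.

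\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\eps\le1/100$ and $A=I$. Consider randomized algorithms that access $G$ by evaluating it, have unlimited computing time, and must succeed for every $G$ satisfying (A.1) with $n\le3d^2$.
\begin{enumerate}
\item[(a)] Let $\sigma=0$, $\eta\le e^{-C/\sqrt\eps}$ and $d\ge1/\eta$. There is a prior satisfying (A.2), known to the algorithm, for which achieving $\E\min\{\|\widehat z-z^*\|^2,d\}\le\eta^2d$ takes at least $2^{1/(2\sqrt\eta)}$ evaluations.
\item[(b)] Let $\sigma=0$. Achieving $\|\widehat z-z^*\|\le\sqrt d/2$ with probability at least $1/2$ for every $z^*$ of norm $\sqrt d$ takes at least $\frac14\exp\big(\frac d2e^{-2\pi/\sqrt\eps}\big)-1$ evaluations.
\item[(c)] For each integer $k\ge C$ there is $d\le k^{11}e^{C/\sqrt\eps}$ such that the following holds. With $\mu=\cN(0,I_d)$ and $\sigma=\sqrt\eps/k^2$, sampling the law of $z^*$ given $y$ to expected total variation error $1/2$ takes at least $2^k/3$ evaluations.
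\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main} and part (a), the boundary for recovery with $\operatorname{poly}(d,1/\eta)$ evaluations lies at
\[
\eps\asymp1/\log^2(1/\eta).
\]
Part (c) separates recovery from sampling on a single family of instances. Take $\eps=c/\log^2k$ with $c$ small, so that $d=k^{O(1)}$. Theorem~\ref{thm:main} applies with $\eta=\sigma$ and gives the optimal error rate in polynomial time, whereas sampling needs $2^{d^{\Omega(1)}}$ evaluations.

The results have limits. Our constant $c$ is very small, and we have not optimized it or the exponents in the running time. The lower bounds are for black-box access. The prior in part (a) is a Lipschitz image of a Gaussian. For $\mu=\cN(0,I_d)$ itself, we do not know whether exact recovery is possible in polynomial time at a fixed $\eps$.

\section{Proof of the main theorem}

We prove Theorem~\ref{thm:main} here. Proposition~\ref{prop:lin}, Lemma~\ref{lem:rip} and Theorem~\ref{thm:lower} are proved in the appendices. There are three steps.
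\begin{enumerate}
\item We define an idealized iteration whose error is centered and has a controlled Poincar\'e constant.
\item We use linearization to show that this error contracts.
\item We show that Algorithm~\ref{alg} stays close to the idealized iteration.
\end{enumerate}

\subsection{Construction of the idealized iteration}

The algorithm uses only differences of values of $G$, so we may assume $G(0)=0$. We may also assume $\sigma\le1$, since otherwise \eqref{eq:main} is trivial. As $4\le T\le5\log_2(1/\eta)$, we can choose $c$ so that
\begin{equation}\label{eq:small}
129\,T\sqrt\eps\le1/100 .
\end{equation}
Set $\delta=2^{-4T}\sqrt d$ and $R=2^{9T}\sqrt d$.

We have $\E\|\widehat J-J\|_F^2\le(1+\eps)d(d+2)/N_0\le4d^2/N_0$. Hence $\|\widehat J-J\|\le1/100$ except with probability $\eta^2$. Given this, Lemma~\ref{lem:rip} applies and fails with probability at most $C\eta^2$. These failures contribute $C\eta^2d$ to \eqref{eq:main}. From now on, fix $\widehat J$ and $A$ for which the conclusion of the lemma holds.

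Let $H=J^\top G+Q$, which is $1.04$-Lipschitz. Let $w=\sigma\widehat J^\top A^\top g$. This is a $2$-Lipschitz function of $g$, and $\Lt w\le2\sigma\sqrt d$. Define $\tilde z_0=0$ and
\begin{equation}\label{eq:ideal}
\tilde p_k=\tilde z_k+H(z^*)-H(\tilde z_k)+w,\qquad \tilde z_{k+1}=\tilde p_k-\E\tilde p_k .
\end{equation}
Write $u_k=\tilde z_k-z^*$.

\begin{lemma}\label{lem:poinc}
For every $k$, we have $\E u_k=0$ and $C_P(u_k)\le4^{3k}$.
\end{lemma}
\begin{proof}
Both $\tilde z_k$ and $z^*$ are centered. Up to an additive constant,
\begin{equation}\label{eq:err}
u_{k+1}=u_k-\big(H(z^*+u_k)-H(z^*)\big)+w .
\end{equation}
If $u_k$ is an $L$-Lipschitz function of $(z^*,g)$ with $L\ge1$, then $u_{k+1}$ has Lipschitz constant at most $L+1.04(L+2)+2\le8L$. Since $u_0=-z^*$, the vector $u_k$ is an $8^k$-Lipschitz function of $(z^*,g)$. Finally, $C_P(z^*,g)\le1$.
\end{proof}

\subsection{Contraction of the error}

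\begin{lemma}\label{lem:contract}
For $0\le k\le T$, we have $\Lt{u_k}\le(4^{-k}+94\cdot8^{-T}+3\sigma)\sqrt d$.
\end{lemma}
\begin{proof}
Put $r_k=\Lt{u_k}$, $\Delta=G(z^*+u_k)-G(z^*)$ and $e=\Delta-Ju_k$. By Lemma~\ref{lem:poinc}, Proposition~\ref{prop:lin} applies with $a=z^*$ and $\ell=3T$. Together with \eqref{eq:small} it gives
\[
\Lt e\le0.01\,r_k+\lambda,\qquad\text{where }\lambda=14\cdot8^{-T}\sqrt d .
\]
Using $\|J\|^2\le1+\eps$ and then (A.1), we have pointwise
\begin{align*}
\|u_k-J^\top\Delta\|^2&=\|u_k\|^2-2\langle\Delta-e,\Delta\rangle+\|J^\top\Delta\|^2\\
&\le\|u_k\|^2-(1-\eps)\|\Delta\|^2+2\|e\|\|\Delta\|
\le2\eps\|u_k\|^2+2.02\,\|e\|\|u_k\| .
\end{align*}
Taking expectations and applying Cauchy--Schwarz,
\[
\Lt{u_k-J^\top\Delta}^2\le0.0402\,r_k^2+2.02\,\lambda r_k\le(0.21\,r_k+5\lambda)^2 .
\]
In \eqref{eq:err}, the map $Q$ contributes at most $r_k/40$, and centering does not increase the $L^2$ norm. Therefore $r_{k+1}\le r_k/4+5\lambda+2\sigma\sqrt d$. The claim follows from $r_0\le\sqrt d$.
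\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z^{*i}$ be the latent vector behind $y^i$. Let $\tilde z_k^i,\tilde p_k^i$ be the iteration \eqref{eq:ideal} driven by that latent vector and its noise. These are independent copies for $0\le i\le N$. They satisfy $\E\tilde z_k^i=0$, and Lemma~\ref{lem:contract} gives $\Lt{\tilde z_k^i}\le6\sqrt d$. Let $\mathcal E$ be the event that, for all $0\le i\le N$ and $1\le k\le T$,
\[
\|z^{*i}\|\le R/2,\qquad\|\tilde z_k^i\|\le R/2,\qquad\Big\|\frac1N\sum_{j=1}^N\tilde z_k^j\Big\|\le\delta .
\]
By Markov's inequality,
\[
\mathbb P(\mathcal E^c)\le\frac{144(N+1)(T+1)d}{R^2}+\frac{36Td}{N\delta^2}\le C4^{-T}\le C\eta^2 .
\]

Work on $\mathcal E$, and let $D_k=\max_i\|z_k^i-\tilde z_k^i\|$. Suppose that $D_k\le R/2$. Then Lemma~\ref{lem:rip} applies at $z^{*i}$ and at $z_k^i$, so $\|p^i-\tilde p_k^i\|\le2.04D_k+2\delta$. Moreover,
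\[
z_{k+1}^i-\tilde z_{k+1}^i=(p^i-\tilde p_k^i)-\frac1N\sum_{j=1}^N(p^j-\tilde p_k^j)-\frac1N\sum_{j=1}^N\tilde z_{k+1}^j .
\]
Hence $D_{k+1}\le5D_k+5\delta$. Since $D_0=0$, induction gives $D_k\le\frac54(5^k-1)\delta$, which stays below $R/2$ for $k\le T$. In particular, $D_T\le2(5/16)^T\sqrt d\le\eta\sqrt d$.

Lemma~\ref{lem:contract} gives $\Lt{u_T}\le(\eta+3\sigma)\sqrt d$. Therefore
\[
\E\min\{\|\widehat z-z^*\|^2,d\}\le2\Lt{u_T}^2+2\eta^2d+d\,\mathbb P(\mathcal E^c)\le C(\eta^2+\sigma^2)d .
\]
The algorithm evaluates $G$ at $O(N_0+NT)$ points, which gives the stated cost.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{bora} A. Bora, A. Jalal, E. Price and A. G. Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{cocola} J. Cocola. Signal recovery with non-expansive generative network priors. arXiv:2204.13599, 2022.
\bibitem{cfp} T. A. Courtade, M. Fathi and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 2019.
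\bibitem{daras} G. Daras, Y. Dagan, A. G. Dimakis and C. Daskalakis. Score-guided intermediate layer optimization: fast Langevin mixing for inverse problems. \emph{ICML}, 2022.
\bibitem{drz} C. Daskalakis, D. Rohatgi and M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237, 2020.
\bibitem{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{elp} P. Enflo, J. Lindenstrauss and G. Pisier. On the ``three space problem''. \emph{Math. Scand.} 36, 1975.
\bibitem{gupta} S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem{hv} P. Hand and V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. \emph{COLT}, 2018.
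\bibitem{hmrw} B. Huang, S. Mohanty, A. Rajaraman and D. X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.
\bibitem{hhhv} W. Huang, P. Hand, R. Heckel and V. Voroninski. A provably convergent scheme for compressive sensing under random generative priors. arXiv:1812.04176, 2018.
\bibitem{jalal} A. Jalal, S. Karmalkar, A. G. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. \emph{ICML}, 2021.
\bibitem{john} F. John. Rotation and strain. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{kalton} N. J. Kalton. A remark on quasi-isometries. \emph{Proc. Amer. Math. Soc.} 131, 2003.
\bibitem{karras} T. Karras, S. Laine, M. Aittala, J. Hellsten, J. Lehtinen and T. Aila. Analyzing and improving the image quality of StyleGAN. \emph{CVPR}, 2020.
\bibitem{keles} F. D. Keles and C. Hegde. On the fine-grained hardness of inverting generative models. arXiv:2309.05795, 2023.
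\bibitem{latorre} F. Latorre, A. Eftekhari and V. Cevher. Fast and provable ADMM for learning with generative priors. \emph{NeurIPS}, 2019.
\bibitem{lei} Q. Lei, A. Jalal, I. S. Dhillon and A. G. Dimakis. Inverting deep generative models, one layer at a time. \emph{NeurIPS}, 2019.
\bibitem{mmmr} S. Mahabadi, K. Makarychev, Y. Makarychev and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. \emph{STOC}, 2018.
\bibitem{mat} E. Matou\v{s}kov\'a. Almost isometries of balls. \emph{J. Funct. Anal.} 190, 2002.
\bibitem{ny} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{njh} T. V. Nguyen, G. Jagatap and C. Hegde. Provable compressed sensing with generative priors via Langevin dynamics. arXiv:2102.12643, 2021.
\bibitem{shah} V. Shah and C. Hegde. Solving linear inverse problems using GAN priors: an algorithm with provable guarantees. \emph{ICASSP}, 2018.
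\bibitem{xun} Z. Xun, S. Gupta and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324, 2025.
\end{thebibliography}

\appendix

\section{Linearization of the generator}

We prove Proposition~\ref{prop:lin}. Assume $G(0)=0$, and write
\[
G_a(u)=G(a+u)-G(a),\qquad\Psi(u)=G(u)-Ju .
\]
The remainder $\Psi$ is $3$-Lipschitz. We first show that $G$ is almost additive and that $\Psi$ is small on Gaussian vectors. We then pass to general vectors by summing independent copies.

\begin{lemma}[Almost additivity]\label{lem:add}
For all $a,u,v\in\R^d$ and all integers $j\ge1$,
\begin{align}
\|G_a(u+v)-G_a(u)-G_a(v)\|^2&\le4\eps(\|u\|^2+\|v\|^2),\label{eq:add}\\
\|2^{-j}G_a(2^ju)-G_a(u)\|&\le\tfrac32j\sqrt\eps\,\|u\|,\label{eq:scale}\\
\|G_a(u)-G(u)\|&\le5j\sqrt\eps\,\|u\|+2^{-j}\|a\| .\label{eq:shift}
\end{align}
\end{lemma}
\begin{proof}
For any quadrilateral $x_1x_2x_3x_4$, the sum of the squared sides minus the sum of the squared diagonals equals $\|x_1-x_2+x_3-x_4\|^2$. For the parallelogram $a,\,a+u,\,a+u+v,\,a+v$, both sums equal $2\|u\|^2+2\|v\|^2$. Applying the identity to its image under $G$ gives \eqref{eq:add}.

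With $v=u$ we get $\|\frac12G_a(2u)-G_a(u)\|\le\sqrt{2\eps}\,\|u\|$. Telescoping gives \eqref{eq:scale}.

Finally, \eqref{eq:add} at base point $0$ gives $\|G_a(2^ju)-G(2^ju)\|\le2\sqrt\eps(2^j\|u\|+\|a\|)$. Divide by $2^j$ and apply \eqref{eq:scale} at the base points $a$ and $0$ to obtain \eqref{eq:shift}.
\end{proof}

At base point $0$, \eqref{eq:add} and \eqref{eq:scale} also hold for $\Psi$, because the linear part cancels.

\begin{lemma}[Gaussian displacements]\label{lem:gauss}
Let $\xi\sim\cN(0,\Sigma)$ with $\Sigma\preceq I_d$. For every integer $j\ge1$,
\[
\Lt{\Psi(\xi)}\le7j\sqrt\eps\,\Lt\xi+2^{-j}\sqrt d .
\]
\end{lemma}
\begin{proof}
Write $\xi=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Let $G(\xi)=\sum_{k\ge0}F_k$ be the Hermite expansion in $\zeta$. Put $f_k=\Lt{F_k}^2$ and $s=\operatorname{tr}\Sigma$, and let $\xi'$ be an independent copy of $\xi$. By (A.1),
\begin{gather*}
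\sum_{k\ge1}f_k=\tfrac12\E\|G(\xi)-G(\xi')\|^2\ge(1-\eps)s,\qquad
\sum_{k\ge0}f_k=\E\|G(\xi)\|^2\le(1+\eps)s,\\
\sum_{k\ge1}kf_k=\E\|\nabla_\zeta G(\Sigma^{1/2}\zeta)\|_F^2\le(1+\eps)s .
\end{gather*}
Hence $f_0\le2\eps s$ and $\sum_{k\ge2}f_k\le2\eps s$. Let $\Pi$ be the orthogonal projection in $L^2$ onto linear functions of $\xi$. Then $F_1=\Pi G(\xi)$, so
\begin{equation}\label{eq:herm}
\Lt{G(\xi)-\Pi G(\xi)}\le2\sqrt\eps\,\Lt\xi .
\end{equation}

Now let $a\sim\cN(0,I-\Sigma)$ be independent of $\xi$. The sum $a+\xi$ is standard Gaussian, and $\E[\xi\mid a+\xi]=\Sigma(a+\xi)$. Thus $\E[G(a+\xi)\xi^\top]=J\Sigma$, while $\E[G(a)\xi^\top]=0$. It follows that $\Pi G_a(\xi)=J\xi$. By \eqref{eq:shift},
\[
\Lt{\Pi G(\xi)-J\xi}\le\Lt{G(\xi)-G_a(\xi)}\le5j\sqrt\eps\,\Lt\xi+2^{-j}\sqrt d .
\]
Adding \eqref{eq:herm} completes the proof.
\end{proof}

We use the following theorem of \cite{cfp}, where $W_2$ is the quadratic Wasserstein distance. If $X_1,\dots,X_M$ are independent copies of a centered random vector $X\in\R^d$ with a density and identity covariance, then
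\begin{equation}\label{eq:clt}
W_2^2\Big(M^{-1/2}\sum_iX_i,\ \cN(0,I_d)\Big)\le\frac{d\,(C_P(X)-1)}M .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Let $v=2^{-\ell}u$. Then $C_P(v)\le1$, so its covariance satisfies $\Sigma\preceq I$. Let $S_i$ be a sum of $2^i$ independent copies of $v$. Because $v$ is centered, $\Lt{S_i}=2^{i/2}\Lt v$.

\emph{Doubling.} Write $S_{i+1}=S_i+S_i'$ with independent summands. Then
\[
\Lt{\Psi(S_i)+\Psi(S_i')}^2=2\Lt{\Psi(S_i)}^2+2\|\E\Psi(S_i)\|^2\ge2\Lt{\Psi(S_i)}^2 .
\]
Together with \eqref{eq:add}, this gives
\[
2^{-i/2}\Lt{\Psi(S_i)}\le2^{-(i+1)/2}\Lt{\Psi(S_{i+1})}+2\sqrt\eps\,\Lt v .
\]
Sum over $0\le i<8\ell$, put $\bar S=2^{-4\ell}S_{8\ell}$, and apply \eqref{eq:scale} with $j=4\ell$. We obtain
\begin{equation}\label{eq:double}
\Lt{\Psi(v)}\le\Lt{\Psi(\bar S)}+22\,\ell\sqrt\eps\,\Lt v .
\end{equation}

\emph{Gaussian approximation.} Let $h=4^{-\ell}$, so that $\bar S$ has $M=h^{-4}$ summands. Add independent $\cN(0,h^2I)$ noise to $v$. The result has a density, Poincar\'e constant at most $2$, and covariance $\Sigma_h=\Sigma+h^2I$ with $h^2I\preceq\Sigma_h\preceq2I$. After multiplication by $\Sigma_h^{-1/2}$, its Poincar\'e constant is at most $2/h^2$. By \eqref{eq:clt}, the normalized sum of $M$ noisy copies is within
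\[
\sqrt2\cdot\sqrt{2d/(h^2M)}=2h\sqrt d
\]
of $\cN(0,\Sigma_h)$ in $W_2$. Removing the noise from both sides costs at most $2h\sqrt d$. So $W_2(\bar S,\cN(0,\Sigma))\le4h\sqrt d$. Since $\Psi$ is $3$-Lipschitz, Lemma~\ref{lem:gauss} with $j=2\ell$ gives
\[
\Lt{\Psi(\bar S)}\le14\,\ell\sqrt\eps\,\Lt v+13h\sqrt d .
\]

\emph{Rescaling and translation.} Insert this in \eqref{eq:double}, multiply by $2^\ell$, and use \eqref{eq:scale} with $j=\ell$. This yields
\[
\Lt{\Psi(u)}\le38\,\ell\sqrt\eps\,\Lt u+13\cdot2^{-\ell}\sqrt d .
\]
Finally, \eqref{eq:shift} holds pointwise, so $\Lt{G_a(u)-G(u)}\le5\ell\sqrt\eps\,\Lt u+2^{-\ell}\sqrt d$ for every joint law of $(a,u)$. Adding the last two bounds proves the proposition.
\end{proof}

\section{Properties of the measurements}

\begin{proof}[Proof of Lemma~\ref{lem:rip}]
We use chaining, as in \cite{bora}. Let $Q_0=(\widehat J^\top A^\top A-J^\top)G$. For $i\ge0$, let $\mathcal M_i$ be a $2^{-i}\delta$-net of the ball of radius $R$, of size at most $(3\cdot2^iR/\delta)^d$. The pairs of level $0$ are those in $\mathcal M_0\times\mathcal M_0$. The pairs of level $i\ge1$ are those in $\mathcal M_i\times\mathcal M_{i-1}$.

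Fix a pair $(p,p')$ of level $i$. Let $V$ be spanned by $v=G(p)-G(p')$ and the columns of $\widehat J$. By \cite{ds}, the singular values of $A$ restricted to $V$ are within $\sqrt{(d+1)/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$. Take $t=\sqrt{i+1}/400$, and take $C$ large enough that $\sqrt{(d+1)/m}\le1/400$. Since $\|\widehat J\|\le1.02$, we then have $\|A\widehat J\|\le2$ at level $0$, and
\[
\|\widehat J^\top(A^\top A-I)v\|\le0.011(i+1)\|v\|
\]
at level $i$. Combined with $\|\widehat J-J\|\le0.01$ and (A.1), this gives
\begin{equation}\label{eq:pair}
\|Q_0(p)-Q_0(p')\|\le\frac{i+1}{40}\,\|p-p'\| .
\end{equation}
Level $i$ has at most $\exp(2d(i+1)\log(3R/\delta))$ pairs. By a union bound, \eqref{eq:pair} holds for all pairs of all levels, except with probability $Ce^{-cm}$.

By Kirszbraun's theorem, the restriction of $Q_0$ to $\mathcal M_0$ extends to a $\frac1{40}$-Lipschitz map $Q$ on $\R^d$. Given $\|z\|\le R$, let $p_i$ be a nearest point to $z$ in $\mathcal M_i$. Then $\|p_i-p_{i-1}\|\le3\cdot2^{-i}\delta$. Since $Q_0$ is continuous and $Q_0(p_0)=Q(p_0)$,
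\[
\|Q_0(z)-Q(z)\|\le\frac{3\delta}{40}\sum_{i\ge1}(i+1)2^{-i}+\frac\delta{40}\le\delta .\qedhere
\]
\end{proof}

\section{Lower bounds}\label{app:lower}

Let $\tau=e^{-\pi/\sqrt\eps}$. Let $\phi(r)$ be $\frac{\sqrt\eps}2\log(r/\tau)$ clipped to $[0,\pi/2]$. For a vector $t$ of any dimension, define the spiral
\[
\Gamma(t)=(\Gamma_1(t),\Gamma_2(t))=\big(t\cos\phi(\|t\|),\ t\sin\phi(\|t\|)\big).
\]
It is odd and preserves norms. It equals $(t,0)$ for $\|t\|\le\tau$ and $(0,t)$ for $\|t\|\ge1$. With $r=\|t\|$ and $r'=\|t'\|$,
\begin{equation}\label{eq:spiral}
\begin{split}
\big|\,\|\Gamma(t)-\Gamma(t')\|^2-\|t-t'\|^2\big|
&=2|\langle t,t'\rangle|\big(1-\cos(\phi(r)-\phi(r'))\big)\\
&\le\frac\eps4\,rr'\log^2\frac r{r'}\le\frac\eps4\|t-t'\|^2 .
\end{split}
\end{equation}
The last step uses $\sqrt{rr'}\,|\log(r/r')|\le|r-r'|$. The next lemma places spirals along many directions at once.

\begin{lemma}[Hidden directions]\label{lem:hidden}
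Let $(v_s)$ and $(v_s')$ be families of unit vectors in $\R^d$ with the same finite index set. Suppose that within each family, the inner products between vectors with distinct indices are at most $\nu=\eps\tau^2/400$ in absolute value. For a unit vector $z$, put $t_s=\langle v_s,z\rangle$ and
\[
G(z)=\Big(z+\sum_s(\Gamma_1(t_s)-t_s)v_s,\ \sum_s\Gamma_2(t_s)v_s'\Big).
\]
Extend $G$ by $G(rz)=rG(z)$ for $r\ge0$. Then $G$ is odd, satisfies (A.1), and has $G(v_s)=(0,v_s')$. For each $z$, at most $2/\tau^2$ indices contribute to the sums.
\end{lemma}
\begin{proof}
Put $\kappa=\eps/100$. By Gershgorin's theorem, any set of at most $4/\tau^2$ vectors from one family has a Gram matrix within $\kappa$ of $I$. Only indices with $|t_s|>\tau$ contribute. If there were more than $2/\tau^2$ of them, some such set would have $\sum t_s^2>2>1+\kappa$, which is impossible. Oddness is clear, and $G(v_s)=(0,v_s')$ because $\nu<\tau$.

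Fix unit vectors $z,z'$, and let $S$ be the set of indices that contribute to either. Let
\[
\alpha=\big((\Gamma_1(t_s)-t_s)_{s\in S},\ (\Gamma_2(t_s))_{s\in S}\big),
\]
and define $t_s'$ and $\alpha'$ from $z'$ in the same way. Then $\|\alpha\|,\|\alpha'\|\le3$ and $\|\alpha-\alpha'\|\le3\|z-z'\|$. Let $I+B$ be block diagonal, with the two Gram matrices on $S$ as its blocks, so $\|B\|\le\kappa$. Expanding the squares,
\[
\|G(z)-G(z')\|^2-\|z-z'\|^2=\sum_{s\in S}\big(\|\Gamma(t_s)-\Gamma(t_s')\|^2-|t_s-t_s'|^2\big)+(\alpha-\alpha')^\top B(\alpha-\alpha').
\]
By \eqref{eq:spiral}, this is at most $(\frac\eps4(1+\kappa)+9\kappa)\|z-z'\|^2\le\frac\eps2\|z-z'\|^2$ in absolute value. Similarly, $\|G(z)\|^2=1+e$ with $e=\alpha^\top B\alpha$, and $\|G(z')\|^2=1+e'$. These satisfy $|e|\le9\kappa$ and $|e-e'|\le18\kappa\|z-z'\|$. For $r\ge r'\ge0$,
\[
\|rG(z)-r'G(z')\|^2=(r-r')^2+rr'\|G(z)-G(z')\|^2+(r-r')^2e+(r-r')r'(e-e').
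\]
Since $\|rz-r'z'\|^2=(r-r')^2+rr'\|z-z'\|^2$, the last two terms total at most $18\kappa\|rz-r'z'\|^2$ in absolute value. This proves (A.1).
\end{proof}

We also use a standard fact. Let $P$ be a uniformly random permutation of $\{\pm1\}^k$, and let $s$ be an independent uniform point. An algorithm that is given $P(s)$ and evaluates $P$ at $q$ points satisfies
\begin{equation}\label{eq:perm}
\mathbb P(\text{output}=s)\le(q+1)2^{-k}.
\end{equation}
Indeed, until $s$ is queried, it is uniform among the unqueried points. In each proof below $G$ is random. Failure on average over $G$ implies failure for some fixed $G$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $k=\lceil\eta^{-1/2}\rceil$ and $b=\lceil\eta^{-3/4}\rceil\le d$. If $C$ is large, then $b\nu^2\ge5k$. Two random unit vectors in $\R^b$ have inner product exceeding $\nu$ in absolute value with probability at most $2e^{-b\nu^2/2}$. By a union bound, there is a family $(v_s)_{s\in\{\pm1\}^k}$ in $\R^b$ as in Lemma~\ref{lem:hidden}. Fix it, take $v_s'=v_{P(s)}$, and call the resulting map $G_P$.

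For $\zeta=(\zeta_0,\dots,\zeta_k)\sim\cN(0,I_{k+1})$, set
\[
s=\sign(\zeta_1,\dots,\zeta_k),\qquad t=\sign(\zeta_0)\min_{0\le i\le k}|\zeta_i|,\qquad f(\zeta)=tv_s .
\]
The map $f$ is continuous and $1$-Lipschitz on each orthant, hence $1$-Lipschitz. It is also centered, so its law satisfies (A.2). The variables $s$ and $t$ are independent, and $|t|\ge1/(4k)$ with probability at least $1/2$.

Split $\R^d$ into $\lfloor d/b\rfloor$ blocks of size $b$. On each block use an independent copy of this prior, and a map $G_P$ with an independent permutation. On any remaining coordinates use the point mass at $0$ and the identity map. Both assumptions continue to hold.

Fix a block, and condition on its $t$ and on all other blocks. The observation is $(0,tv_{P(s)})$, a function of $P(s)$. An evaluation of $G$ can be simulated with at most $2/\tau^2$ evaluations of $P$. Suppose that the algorithm makes at most $2^{k/2}$ evaluations of $G$. For large $C$ we have $2^{k/2}\le\tau^22^k/8$, so by \eqref{eq:perm} it can identify $s$ with probability at most $1/2$.

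An estimate within $|t|/2$ of $tv_s$ identifies $s$. Hence the error on each block is at least $1/(8k)$ with probability at least $1/4$. Summing over the blocks,
\[
\E\min\{\|\widehat z-z^*\|^2,d\}\ge\frac d{2b}\cdot\frac1{256k^2}\ge\frac{\eta^{7/4}d}{4096}>\eta^2d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
This is the hidden-direction argument of \cite{ny}. Apply Lemma~\ref{lem:hidden} with a single uniformly random unit vector $v$ and a fixed unit vector $v'$. Let $z^*=\sqrt d\,v$. The observation $(0,\sqrt d\,v')$ does not depend on $v$, and $G(z)=(z,0)$ unless $|\langle v,z\rangle|>\tau\|z\|$. Every successful output satisfies this inequality.

Run the algorithm for $q$ queries against the map $z\mapsto(z,0)$. Its queries and its output are independent of $v$, so each satisfies the inequality with probability at most $2e^{-d\tau^2/2}$. If none does, the run against $G$ is identical and fails. The success probability is therefore at most $2(q+1)e^{-d\tau^2/2}$.
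\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We split the latent vector into a message $t\in\R^k$ and a key $w\in\R^D$. The noise will hide the key, and the message will then be visible only through $P$. Let $D=\lceil k^3/(\eps\tau^2\sigma^4)\rceil$ and $d=k+D$, which obeys the stated bound. Define
\begin{gather*}
K(w)=D^{-1/2}\big(\cos(w_j/\sigma^2),\ \sin(w_j/\sigma^2)\big)_{j\le D},\qquad
F(t)=k^{-1/2}\min_i|t_i|\;P(\sign t),\\
(\gamma_1(t),\gamma_2(t))=\frac{2\sqrt k}\tau\,\Gamma\Big(\frac{\tau t}{2\sqrt k}\Big),\qquad
G(t,w)=\Big(w,\ \gamma_1(t)\otimes K(w),\ \gamma_2(t),\ \tfrac{\sqrt\eps}2F(t)\Big).
\end{gather*}

\emph{Near-isometry.} The map $F$ is $1$-Lipschitz. The map $K$ takes values in the unit sphere and is $(\sigma^2\sqrt D)^{-1}$-Lipschitz. For unit vectors $K,K'$,
\[
\|\gamma\otimes K-\gamma'\otimes K'\|^2=\|\gamma-\gamma'\|^2+\langle\gamma,\gamma'\rangle\|K-K'\|^2 .
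\]
Since $\|\gamma_1\|\le2\sqrt k/\tau$, the last term is at most $4\eps k^{-2}\|w-w'\|^2$ in absolute value. With \eqref{eq:spiral}, this proves (A.1).

Write $y=(y_1,y_2,y_3,y_4)$ for the four blocks of the observation, and let $s=\sign t$. Below, $o(1)$ is as $k\to\infty$, uniformly in $\eps$.

\emph{The posterior determines $s$.} With probability $1-o(1)$, we have $\min_i|t_i|\ge k^{-5/4}$. Each entry of the fourth block of $G$ then has magnitude at least $k^{1/4}\sigma/2$. Hence $s=P^{-1}(\sign y_4)$ with probability $1-o(1)$. An exact posterior sample has the same joint law with $y$ as $z^*$ does. So a sampler with expected total variation error $1/2$ outputs the sign pattern $s$ with probability at least $1/2-o(1)$.

\emph{The observation can be simulated from $P(s)$.} With probability $1-o(1)$, we have $\|t\|\le2\sqrt k$, so that $\gamma_1(t)=t$ and $\gamma_2(t)=0$. Condition on such a $t$ and on $y_1$. Then $w$ is Gaussian with covariance $\frac{\sigma^2}{1+\sigma^2}I$. For two independent samples $w,w'$ from this law, $\langle K(w),K(w')\rangle$ is the average of the $D$ independent variables $\cos((w_j-w_j')/\sigma^2)$. Each has mean at most $e^{-1/(2\sigma^2)}$. By Hoeffding's lemma, the $\chi^2$ divergence of the conditional law of $y_2$ from $\cN(0,\sigma^2I)$ satisfies
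\[
1+\chi^2=\E\exp\Big(\frac{\|t\|^2\langle K(w),K(w')\rangle}{\sigma^2}\Big)
\le\exp\Big(\frac{4k}{\sigma^2}e^{-1/(2\sigma^2)}+\frac{8k^2}{\sigma^4D}\Big)=1+o(1).
\]
Thus replacing $y_2$ and $y_3$ by pure noise changes the joint law of $(P,s,y)$ by $o(1)$ in total variation. The blocks $y_1$ and $y_4$ can be generated from $P(s)$ alone, because $w$ and the magnitudes $|t_i|$ are independent of $s$.

Each evaluation of $G$ needs at most one evaluation of $P$. A sampler that makes $q$ evaluations therefore inverts $P$ with probability at least $1/2-o(1)$. By \eqref{eq:perm}, $q\ge2^k/3$ for all large $k$.
\end{proof}

\end{document}
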